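\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf 1}

\title{Communication over a black box with few shared keys:\\ stationary $\psi$-mixing sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A black box is a channel known only to reproduce $n$ letters of a given source within distortion $D$, except with probability $\omega_n$. Let the source be finite-valued, stationary and $\psi$-mixing, let $0<D<D_{\max}$, and let $\omega_n\to0$ subexponentially. Private randomness is free. We prove that terminals sharing one of $N$ keys can send one bit reliably through every such box if and only if $N/n\to\infty$. If also $\log N=o(n)$, the largest number of messages is $(N/n)^{\eta+o(1)}$ for maximal error and $(N/n)^{\eta/(1-\eta)+o(1)}$ for average error. Here $\eta$ is a multi-letter contraction coefficient, equal to $(1-2D)^2$ for fair bits under Hamming distortion. Ergodicity cannot replace the mixing hypothesis.
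\end{abstract}

\section{Introduction}

This paper asks how many different decoders a random code needs in order to communicate over a black box.

Agarwal, Mitter and Sahai showed that a channel which carries a source $X$ within distortion $D$ also carries bits at every rate below the rate-distortion function. They proved this for i.i.d.\ sources in \cite{PartI} and for $\psi$-mixing sources in \cite{PartII}. Their terminals share a random codebook, and it is noted in \cite{PartI} that the theorem fails for deterministic codes. For i.i.d.\ sources, a reduction to $O(n\log n)$ shared bits is sketched in \cite{ASM}. These results do not say how much must be shared before anything can be sent, or what a short key buys.

We answer both questions for $\psi$-mixing sources, assuming that $0<D<D_{\max}$ and that the permitted probability of excess distortion vanishes subexponentially. The terminals may randomize privately, and they share a key with $N$ possible values. One bit can be sent reliably exactly when $N/n\to\infty$. Above this threshold, and as long as $\log N=o(n)$, the largest number $M$ of messages satisfies
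\[
\log M\sim\eta\,(\log N-\log n)
\qquad\text{or}\qquad
\log M\sim\frac{\eta}{1-\eta}\,(\log N-\log n),
\]
for maximal and average error respectively. The constant $\eta\in(0,1)$ is defined in (\ref{eta}). Thus the first $\log_2 n$ key bits buy no reliable bit, and the later ones are exchanged for message bits at a fixed rate. As far as we know, this is new even for i.i.d.\ sources.

In \cite{PartII}, mixing helps the encoder. Here it also helps the box, and it is responsible for the term $\log n$. We show that for a weakly mixing source with a non-trivial zero-entropy factor, $o(n)$ keys suffice for one bit at small Hamming distortion.

\section{Paper outline}

Sections \ref{Not} and \ref{Mix} give the definitions and the mixing hypothesis. Their two lemmas are proved in Appendix \ref{App}. Section \ref{Idea} explains the argument informally. Section \ref{Sim} constructs a simulation procedure which is run by the box, and Section \ref{Main} uses it to prove the main lemma, a converse. Section \ref{Cod} constructs the codes. The main results, Theorems \ref{Law} and \ref{Bit}, are stated and proved in Section \ref{Thms} and specialized in Section \ref{Appl}. Section \ref{Zero} treats sources with a zero-entropy factor. Sections \ref{Disc} and \ref{Fut} discuss related work and open questions.

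\section{Notation and definitions}\label{Not}

The source $X=(X_i)_{i\in\mathbb Z}$ is stationary with values in a finite set $\mathbb X$, which is also the reproduction alphabet. A one-sided source is identified with its two-sided extension. The law of $X^n=(X_1,\dots,X_n)$ is $\mu_n$. Logarithms are natural, and $\KL$ is relative entropy.

The distortion measure $d\ge0$ satisfies $d(x,x)=0$ and has maximum $d_{\max}$. Its additive extension to words is $d^n$, and $d_H$ counts the positions at which two words differ. Put
\[
D_{\max}=\min_y E\,d(X_1,y),\qquad \mathbb B(x)=\{y\in\mathbb X^n: d^n(x,y)\le nD\}.
\]
Throughout, $0<D<D_{\max}$, and $\omega_n>0$ is a given sequence tending to $0$.

A \emph{black box} is a kernel $c$ from $\mathbb X^n$ to $\mathbb X^n$ such that
\[
\sum_x\mu_n(x)\,c(\mathbb B(x)^c\mid x)\le\omega_n .
\]

An \emph{$(n,N,M)$ code} consists of a key $K$ with an arbitrary law on $\{1,\dots,N\}$, an encoding kernel $g(x|k,w)$ and a decoding kernel $f(w|k,y)$. The message $W$ is uniform on $\{1,\dots,M\}$ and independent of $K$. The decoder may declare an error. In particular, a random code in the sense of \cite{PartII} is an $(n,N,M)$ code if at most $N$ decoders occur in it.

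The \emph{maximal error} of a code is the supremum of its error probability over all black boxes and all messages. This is the criterion of \cite{PartI,PartII}. The \emph{average error} is the supremum over black boxes of the error probability averaged over $W$. The box may thus depend on the code, but it does not see the key. A sequence of codes is \emph{reliable} for a criterion if that error tends to $0$. Following \cite{PartI}, a code is \emph{behavioral} if the channel input has law exactly $\mu_n$.

Let $U$ be a finite-valued random variable jointly distributed with $X^T$. For $\delta\ge0$, let $J(U,\delta)$ be the minimum of $I(U;Y^T)$ over Markov chains $U-X^T-Y^T$ with $E\,d^T(X^T,Y^T)\le T\delta$. Define
\begin{equation}\label{eta}
\eta_T(\delta)=\sup_{U:\,I(U;X^T)>0}\frac{J(U,\delta)}{I(U;X^T)},\qquad
\eta(\delta)=\sup_{T\ge1}\eta_T(\delta),\qquad \eta=\eta(D).
\end{equation}

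\begin{lemma}\label{Eta}
\textup{(i)} The function $\eta(\cdot)$ is continuous on $(0,\infty)$, and $0<\eta\le1-D/D_{\max}$.

\textup{(ii)} Let $S_1,\dots,S_\ell$ be independent with law $\mu_T$, and let $V$ be any finite-valued variable on the same space. For $\delta\ge0$ there is a channel on $\mathbb X^T$, with expected distortion at most $T\delta$ under $\mu_T$, whose memoryless application to $S^\ell$ gives an output $Y$ satisfying $I(V;Y)\le\eta_T(\delta)I(V;S^\ell)$.
\end{lemma}
\begin{proof} See Appendix \ref{App}. \end{proof}

We use two standard facts about a product $\nu$ of $\ell$ laws on finite sets.
\begin{itemize}
\item Marton's inequality \cite{Marton}: any law $\nu'$ can be coupled with $\nu$ so that the expected number of differing coordinates is at most $\sqrt{\ell\,\KL(\nu'\|\nu)/2}$.
\item McDiarmid's inequality \cite{McD}: if changing one coordinate changes $F$ by at most $T$, then each of $\nu(F\ge EF+s)$ and $\nu(F\le EF-s)$ is at most $\exp(-2s^2/(\ell T^2))$, for $s\ge0$.
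\end{itemize}

\section{The mixing condition}\label{Mix}

\subsection{Definitions}

Let $\psi(\tau)$ be the supremum of $|\Pr(E\cap F)/(\Pr(E)\Pr(F))-1|$ over $t$ and over non-null events $E\in\sigma(X_1^t)$, $F\in\sigma(X_{t+\tau+1}^\infty)$. The source is \emph{$\psi$-mixing} if $\psi(\tau)\to0$. It is a \emph{$B$-process} if it is a stationary coding of an i.i.d.\ sequence.

Let $\nu_{n,T}$ be the law of the first $n$ letters of a concatenation of independent blocks of law $\mu_T$. This is the block-independent approximation of \cite{PartII}. Our proofs use only the following hypothesis on $X$ and $(\omega_n)$.

\medskip
\noindent\textbf{Condition (A).} The source is ergodic, and $\log(1/\omega_n)=o(n)$. For every $\epsilon>0$ and every sufficiently large $T$, there are couplings of $X^n$ with $\tilde X\sim\nu_{n,T}$ such that
\begin{equation}\label{A}
\Pr\bigl(d_H(X^n,\tilde X)>\epsilon n\bigr)=o(\omega_n)\qquad(n\to\infty).
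\end{equation}

\subsection{Sources which satisfy the condition}

\begin{lemma}\label{MixL}
\textup{(i)} If $X$ is $\psi$-mixing and $\log(1/\omega_n)=o(n)$, then \textup{(A)} holds.

\textup{(ii)} If $X$ is a $B$-process, there is a sequence $\omega_n^*\to0$ such that \textup{(A)} holds whenever $\omega_n\ge\omega_n^*$.
\end{lemma}
\begin{proof} See Appendix \ref{App}. \end{proof}

Condition (A) is a quantitative form of Shields's almost block independence \cite{Shields}, and part (ii) is essentially his observation. The coupling in part (i) is the simulation procedure of \cite[Section 6]{PartII}.

\section{Idea of the proof}\label{Idea}

Consider maximal error, so that the box may be tailored to the message. On seeing its input, the box lists the keys whose likelihood ratio exceeds $e^t$. Each key enters this list with probability at most $e^{-t}$, so the list has entropy $O(Nte^{-t})$. This is $o(n)$ once $t$ slightly exceeds $\log(N/n)$.

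For a mixing source, a small distortion can make the output independent of any statistic of entropy $o(n)$. The box can therefore defeat all the listed keys at once. So a reliable code must keep the true key off the list, and its codeword carries at most about $\log(N/n)$ nats concerning the key. A second box adds noise which leaves only a fraction $\eta$ of this information. What is left must be enough to identify the message.

The matching code hides the message in a few windows at secret positions. A union bound over the $|\mathbb X|^n$ possible outputs costs a factor of order $n$ in the number of keys.

\section{A simulation procedure for the black box}\label{Sim}

An encoder need not produce the law $\mu_n$. For any law $Q$ on $\mathbb X^n$, put
\[
\mathbb S(Q)=\{x:Q(x)\le\mu_n(x)/\omega_n\}.
\]
Then $\mu_n(\mathbb S(Q)^c)\le\omega_n$, so a box may behave arbitrarily outside $\mathbb S(Q)$.

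\begin{lemma}\label{Wh}
Assume \textup{(A)}. Fix $\epsilon$ and $T$ for which \textup{(\ref{A})} holds, and a sequence $h_n=o(n)$. There is a sequence $\delta_n\to0$ with the following property. Let $A$ have any law $Q$ on $\mathbb X^n$, and let $\Lambda=\Lambda(A)$ satisfy $H(\Lambda)\le h_n$. Then some kernel turns $A$ into a word $\tilde A$ which has law $\nu_{n,T}$, is independent of $\Lambda$, and satisfies
\[
\Pr\bigl(A\in\mathbb S(Q),\ d_H(A,\tilde A)>2\epsilon n\bigr)\le\delta_n .
\]
\end{lemma}

\begin{proof}
Write $\nu=\nu_{n,T}$. If $A\in\mathbb S(Q)$, obtain $A'$ by applying to $A$ the conditional law of $\tilde X$ given $X^n$ in (\ref{A}). Otherwise draw $A'$ afresh from $\nu$. Since $Q\le\mu_n/\omega_n$ on $\mathbb S(Q)$,
\[
\Pr\bigl(A\in\mathbb S(Q),\ d_H(A,A')>\epsilon n\bigr)\le o(\omega_n)/\omega_n\to0,
\]
and the law of $A'$ is at most $(1+1/\omega_n)\nu$. Hence
\[
E\,\KL(P_{A'|\Lambda}\|\nu)=I(\Lambda;A')+\KL(P_{A'}\|\nu)\le h_n+\log(1+1/\omega_n)=o(n).
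\]
For each value of $\Lambda$, couple $P_{A'|\Lambda}$ with $\nu$ by Marton's inequality, treating blocks as coordinates. Generate $\tilde A$ from $(\Lambda,A')$ by this coupling. Then $\tilde A$ has law $\nu$ given each value of $\Lambda$. By Jensen's inequality, $E\,d_H(A',\tilde A)=o(n)$, and Markov's inequality finishes the proof. None of the bounds depends on $Q$ or $\Lambda$.
\end{proof}

\section{The main lemma: a converse}\label{Main}

\begin{lemma}\label{Conv}
Assume \textup{(A)}. Consider reliable $(n,N,M)$ codes, along any sequence of block-lengths, with $N/n\to\infty$ and $M\to\infty$. Put $N'=N$ for maximal error and $N'=NM$ for average error. Then for every $D'\in(0,D)$,
\[
\log M\le(\eta(D')+o(1))\log(N'/n).
\]
\end{lemma}

\begin{proof}
Let $\epsilon=(D-D')/(3d_{\max})$, fix $T$ satisfying (\ref{A}), and write $\nu=\nu_{n,T}$. Let $A$ be the channel input and $V=(K,W)$.

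To treat both criteria together, let $\sigma=W$ for maximal error, and let $\sigma$ be constant for average error. Let $Q_\sigma$ be the law of $A$ given $\sigma$. Given $\sigma$, at most $N'$ values $v=(k,w)$ have positive probability. For these put
\[
r(v,x)=g(x|v)/Q_\sigma(x).
\]
This has mean $1$ when $x\sim Q_\sigma$.

An \emph{attack} is a family of kernels $c_\sigma$ producing an output $Y$ from $A$. Call it \emph{legal} if
\[
\max_\sigma\Pr\bigl(A\in\mathbb S(Q_\sigma),\ Y\notin\mathbb B(A)\mid\sigma\bigr)\to0 .
\]
Under a legal attack, decoding succeeds with probability $1-o(1)$. To see this, modify $c_\sigma$ so that it returns its input $x$ whenever $x\in\mathbb S(Q_\sigma)$ and the proposed output is outside $\mathbb B(x)$. The modified kernel is a black box, and the modification acts with probability $o(1)$. Now use reliability, separately for each message in the case of maximal error.

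Put $s=\log(N'/n)$ and $t=s+2\log s$. Both tend to infinity.

\emph{First attack.} We show that
\begin{equation}\label{hid}
\Pr\bigl(r(V,A)>e^t\bigr)\to0 .
\end{equation}
Fix $\sigma$. Let $\Lambda_v(x)=\lceil\log r(v,x)\rceil$ if $r(v,x)>e^t$, and let $\Lambda_v(x)=0$ otherwise. Markov's inequality gives $Q_\sigma(\Lambda_v\ne0)\le e^{-t}$ and $Q_\sigma(\Lambda_v=j)\le e^{1-j}$ for $j>t$. So for $t\ge3$,
\[
H(\Lambda_v)\le e^{-t}+\sum_{j>t}(j-1)e^{1-j}\le Cte^{-t},
\]
where $C$ is absolute. The vector $\Lambda=(\Lambda_v)_v$ therefore has entropy at most $CN'te^{-t}=Cnt/s^2=o(n)$.

Apply Lemma \ref{Wh} to $Q_\sigma$ and $\Lambda$, and output $Y=\tilde A$. This attack is legal because $2\epsilon d_{\max}<D$. Below, $E_\sigma$ refers to $A\sim Q_\sigma$ followed by this kernel. Since $Y\sim\nu$ is independent of $\Lambda$,
\begin{align*}
\Pr\bigl(r(V,A)>e^t,\ \text{success}\mid\sigma\bigr)
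&=\sum_vP(v|\sigma)\,E_\sigma\bigl[r(v,A)\one\{\Lambda_v\neq0\}f(w|k,Y)\bigr]\\
&\le\sum_vP(v|\sigma)\,E_\sigma\bigl[e^{\Lambda_v}\one\{\Lambda_v\neq0\}\bigr]\,E_\nu f(w|k,\cdot)\\
&\le e\sum_vP(v|\sigma)\,E_\nu f(w|k,\cdot).
\end{align*}
The last step uses $e^{\Lambda_v}\le e\,r(v,\cdot)$ on $\{\Lambda_v\neq0\}$. The average of the last line over $\sigma$ is at most $e/M$, because $\sum_wf(w|k,y)\le1$. Success has probability $1-o(1)$ and $M\to\infty$, so (\ref{hid}) follows. Note that (\ref{hid}) is a property of the encoder alone.

\emph{Second attack.} Let $V'=V$ if $r(V,A)\le e^t$, and let $V'=*$ otherwise. Given $\sigma$, compare the conditional law of $V'$ given $A$ with the law giving mass $P(v|\sigma)/2$ to $v$ and $1/2$ to $*$. The ratio is at most $2e^t$. Hence $I(V';A|\sigma)\le t+\log2$.

For each $\sigma$, apply Lemma \ref{Wh} with a constant $\Lambda$. The resulting $\tilde A$ has law $\nu$ and is independent of $\sigma$. Therefore
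\[
I(V';\tilde A)\le I(V';\tilde A|\sigma)\le I(V';A|\sigma)\le t+\log2 .
\]
Apply to the complete blocks of $\tilde A$ the channel given by Lemma \ref{Eta}(ii) for $V'$ and $\delta=D'$. Output a fixed letter in the remaining positions, of which there are fewer than $T$. The output $Y$ satisfies
\begin{equation}\label{up}
I(V';Y)\le\eta(D')(t+\log2).
\end{equation}
By Chebyshev's inequality, $d^n(\tilde A,Y)\le n(D'+\epsilon d_{\max})$ with probability $1-o(1)$, uniformly in $\sigma$ and in the block channel. Also $d^n(A,Y)\le d^n(\tilde A,Y)+d_{\max}d_H(A,\tilde A)$. So this attack is legal.

Consider the test which accepts $((k,w),y)$ with probability $f(w|k,y)$ and rejects $(*,y)$. Under the law of $(V',Y)$, it accepts with probability $1-o(1)$, by legality and (\ref{hid}). Under the product of the marginals, it accepts with probability at most $1/M$, because $\Pr(V'=v)\le\Pr(V=v)$. Data processing for relative entropy gives
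\[
I(V';Y)\ge(1-o(1))\log M-\log2 .
\]
Combining this with (\ref{up}) and $t\sim s$ proves the lemma.
\end{proof}

\section{Two channel-coding lemmas}\label{Cod}

The first lemma holds for any source and any block-length.

\begin{lemma}\label{One}
Let $V$ be finite-valued and jointly distributed with $X^n$, and put $r(v,x)=\Pr(X^n=x|V=v)/\mu_n(x)$. For each $y\in\mathbb X^n$, let $\mathbb L(y)$ be a set of values of $V$, and suppose that at most $G$ distinct sets occur. Let $0<\epsilon<1$, $B\ge1$ and $M\ge2$ satisfy
\begin{enumerate}
\item[\textup{(a)}] $\Pr(r(V,X^n)>B)\le\epsilon$;
\item[\textup{(b)}] $\sum_x\mu_n(x)\max_{y\in\mathbb B(x)}\Pr(V\notin\mathbb L(y)\mid X^n=x)\le\epsilon$;
\item[\textup{(c)}] $M\Pr(V\in\mathbb L(y))\le\epsilon$ for every $y$.
\end{enumerate}
If $B\log(eG)\le\epsilon N$, there is a behavioral $(n,N,\lfloor M/2\rfloor)$ code with maximal error at most $\omega_n+28\sqrt\epsilon$. If $B\log(eG)\le\epsilon NM$ and $M\le\epsilon B$, there is a behavioral $(n,N,M)$ code with average error at most $\omega_n+14\sqrt\epsilon$.
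\end{lemma}

\begin{proof}
Draw an $N\times M$ table of independent copies $V_{kw}$ of $V$. The key is uniform. Given $(k,w)$, the encoder samples from the law of $X^n$ given $V=V_{kw}$. The decoder outputs $w$ if it is the only message with $V_{kw}\in\mathbb L(y)$.

For the first assertion, let $\mathbb M$ consist of one message and put $b=B$. For the second, let $\mathbb M$ consist of all messages and put $b=2B/M$. In both cases $b\log(eG)/N\le2\epsilon$. Define
\[
\rho_k(x)=\frac1{|\mathbb M|}\sum_{w\in\mathbb M}r(V_{kw},x).
\]
For fixed $x$, these variables are i.i.d.\ with mean $1$. If the message is uniform on $\mathbb M$, the input law is $Q(x)=\mu_n(x)N^{-1}\sum_k\rho_k(x)$. We bound the expectations of three functions of the table.

First, let $\Gamma_1=\sum_x\mu_n(x)N^{-1}\sum_k\rho_k(x)\one\{\rho_k(x)>b\}$. Its expectation is the probability that
\[
r(V,X^n)+\sum_{j=2}^{|\mathbb M|}r(V_j,X^n)>|\mathbb M|\,b,
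\]
where the $V_j$ are copies of $V$ independent of everything else. By (a) and Markov's inequality, $E\Gamma_1\le2\epsilon$.

Second, let $\Gamma_2=\|Q-\mu_n\|_1$. The variable $\rho_k\one\{\rho_k\le b\}$ has variance at most $b$. Hence
\[
E\Gamma_2\le\sqrt{b/N}+2E\Gamma_1\le\sqrt{2\epsilon}+4\epsilon .
\]

Third, let
\[
Z_k(x,y)=\frac{\one\{\rho_k(x)\le b\}}{|\mathbb M|}\sum_{w\in\mathbb M}r(V_{kw},x)\,\one\{\text{decoder $k$ does not output $w$ on $y$}\},
\]
and put $\Gamma_3=\sum_x\mu_n(x)\max_{y\in\mathbb B(x)}N^{-1}\sum_kZ_k(x,y)$. For fixed $(x,y)$, the $Z_k$ are i.i.d.\ and lie in $[0,b]$. By (c),
\[
EZ_k(x,y)\le\Pr(V\notin\mathbb L(y)\mid X^n=x)+\epsilon .
\]
Since $e^z\le1+2z$ on $[0,1]$, we have $E\exp(\sum_kZ_k/b)\le\exp(2N\,EZ_1/b)$. The $Z_k$ depend on $y$ only through $\mathbb L(y)$. Bounding a maximum of exponentials by their sum and using Jensen's inequality, we get
\[
E\max_{y\in\mathbb B(x)}\frac1N\sum_kZ_k(x,y)\le2\max_{y\in\mathbb B(x)}EZ_1(x,y)+\frac{b\log G}{N}.
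\]
By (b), $E\Gamma_3\le6\epsilon$. Thus $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$ has mean at most $14\sqrt\epsilon$.

Fix a table and any black box. With input law $Q$, excess distortion has probability at most $\omega_n+\Gamma_2/2$. An error without excess distortion has probability at most $\Gamma_1+\Gamma_3$. Finally, let the encoder pass its output through a maximal coupling of $Q$ with $\mu_n$. This makes the input law exactly $\mu_n$ and adds at most $\Gamma_2/2$ to the error. The error averaged over $\mathbb M$ is then at most $\omega_n+\Gamma$.

For the second assertion, choose a table with $\Gamma\le14\sqrt\epsilon$. For the first, choose a table for which the average of $\Gamma$ over the $M$ singletons is at most $14\sqrt\epsilon$, and keep the better half of the messages.
\end{proof}

\begin{lemma}\label{Samp}
Assume \textup{(A)}. Fix $T$ and $U$ with $J=J(U,D)>0$, put $I=I(U;X^T)$, and let $0<\gamma<J/3$. Let $L=L_n\to\infty$ be integers with $L=o(n)$. There are $V$ and $\mathbb L(\cdot)$ satisfying \textup{(a)--(c)} with
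\[
B=e^{L(I+2\gamma)},\qquad M=\lfloor e^{L(J-3\gamma)}\rfloor,\qquad\epsilon=\epsilon_n\to0 .
\]
\end{lemma}

\begin{proof}
Let $p$ be the law of $U$, with support $\mathbb U$, and let $p(\cdot|\cdot)$ be its conditional law given $X^T$, defined arbitrarily on null words. Write $x[s]=x_{s+1}^{s+T}$. Draw $S_1,\dots,S_L$ independently and uniformly from $\{0,\dots,n-T\}$, independently of $X$. Given these and $X$, draw $U_j\sim p(\cdot|X[S_j])$ independently. Put $V=(S_j,U_j)_{j\le L}$. Let $\Pi$ be the law which $V$ would have if the $U_j$ were i.i.d.\ with law $p$ and independent of the positions.

We first show that
\begin{equation}\label{ent}
\KL(P_V\|\Pi)=LH(U)-H(U^L|S^L)=o(L).
\end{equation}
Fix a small $\alpha>0$. Take the coupling (\ref{A}) with accuracy $\alpha$ and a block-length $T'\ge T/\alpha$. Generate $\tilde U_j$ from $\tilde X[S_j]$ with the same auxiliary randomness as $U_j$. For large $n$, $\Pr(\tilde U_j\neq U_j)\le2T\alpha$.

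Call $j$ isolated if its window lies within one $T'$-block which no other window meets. For large $n$, this fails with probability at most
\[
2\alpha+L(T+T')/(n-T+1)\le3\alpha .
\]
Given the positions, the $\tilde U_j$ with $j$ isolated are i.i.d.\ with law $p$. So $H(\tilde U^L|S^L)\ge(1-3\alpha)LH(U)$. By Fano's inequality,
\[
H(\tilde U^L|S^L)-H(U^L|S^L)\le L\bigl(h(2T\alpha)+2T\alpha\log|\mathbb U|\bigr),
\]
where $h$ is the binary entropy function. Letting $\alpha\to0$ proves (\ref{ent}).

Let $\mathbb L(y)$ consist of those $v=(s_j,u_j)_j$ for which $P_V(v)\le e^{\gamma L}\Pi(v)$ and the empirical law of the pairs $(u_j,y[s_j])$ has mutual information at least $J-\gamma$.

\emph{Condition (a).} We have
\[
\log r(V,X^n)=\sum_{j=1}^L\log\frac{p(U_j|X[S_j])}{p(U_j)}+\log\frac{\Pi(V)}{P_V(V)} .
\]
Given $X^n$, the summands are i.i.d.\ and bounded. Their conditional mean tends to $I$ in probability, by the ergodic theorem. The last term exceeds $\gamma L$ with probability at most $e^{-\gamma L}$. This gives (a).

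\emph{Condition (b).} For $y\in\mathbb B(x)$, let $\pi$ be the law of $(x[S_1],y[S_1])$. Its expected distortion is at most $TDn/(n-T+1)$. Given $X^n=x$, the pairs $(U_j,y[S_j])$ are i.i.d.\ with law
\[
q(u,z)=\sum_a\pi(a,z)p(u|a).
\]
By compactness and the definition of $J$, there is $\zeta>0$ with the following property for large $n$. If the first marginal of $\pi$ is within $\zeta$ of $\mu_T$, then every law within $\zeta$ of $q$ has mutual information at least $J-\gamma$.

The condition on the first marginal depends only on $x$ and has probability $1-o(1)$. The empirical law of the $L$ pairs is within $\zeta$ of $q$ with probability $1-O(1/L)$, uniformly in $(x,y)$. The other requirement in $\mathbb L(y)$ does not involve $y$. The negative part of $\log(P_V/\Pi)$ has mean at most $1$, so this requirement fails with probability at most $(\KL(P_V\|\Pi)+1)/(\gamma L)$. This tends to $0$ by (\ref{ent}), which gives (b).

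\emph{Condition (c).} Under $\Pi$, given the positions, a joint type with mutual information $i$ has probability at most $e^{-Li}$. Hence
\[
P_V(\mathbb L(y))\le e^{\gamma L}(L+1)^{|\mathbb U||\mathbb X|^T}e^{-L(J-\gamma)},
\]
which gives (c).
\end{proof}

\section{The number of messages and the number of keys}\label{Thms}

By Lemma \ref{MixL}, both theorems below apply to every $\psi$-mixing source when $\log(1/\omega_n)=o(n)$. They apply to every $B$-process when $\omega_n\to0$ slowly enough. Recall that $0<D<D_{\max}$.

\begin{thm}\label{Law}
Assume \textup{(A)} and $N_n/n\to\infty$. Put $\kappa=\eta$ for maximal error and $\kappa=\eta/(1-\eta)$ for average error. Every reliable sequence of $(n,N_n,M_n)$ codes satisfies
\[
\limsup_{n\to\infty}\frac{\log M_n}{\log(N_n/n)}\le\kappa .
\]
If $\log N_n=o(n)$, there is a reliable sequence of behavioral codes for which this ratio tends to $\kappa$.
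\end{thm}

\begin{proof}
For the upper bound, it is enough to consider subsequences on which $M_n\to\infty$. Let $D'\uparrow D$ in Lemma \ref{Conv} and use Lemma \ref{Eta}(i). For maximal error this gives the claim directly. For average error it gives
\[
\log M_n\le(\eta+o(1))\bigl(\log(N_n/n)+\log M_n\bigr),
\]
and the claim follows because $\eta<1$.

For the lower bound, take $T,U,\gamma$ as in Lemma \ref{Samp}, and use $G=|\mathbb X|^n$. For maximal and average error respectively, put
\[
L=\left\lfloor\frac{\log(N_n/n)}{I+3\gamma}\right\rfloor
\qquad\text{and}\qquad
L=\left\lfloor\frac{\log(N_n/n)}{I-J+6\gamma}\right\rfloor .
\]
Then $L\to\infty$ and $L=o(n)$. In the first case $B\log(eG)/N_n=O(e^{-\gamma L})$. In the second, $B\log(eG)/(N_nM)=O(e^{-\gamma L})$, and $M/B\to0$ because $J\le I$. Lemmas \ref{One} and \ref{Samp} give reliable behavioral codes whose ratios tend to
\[
\frac{J-3\gamma}{I+3\gamma}\qquad\text{and}\qquad\frac{J-3\gamma}{I-J+6\gamma}.
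\]
Let $\gamma\to0$ and $J/I\to\eta$, and take a diagonal sequence of codes.
\end{proof}

\begin{thm}\label{Bit}
Assume \textup{(A)}. For either criterion, a reliable sequence of $(n,N_n,2)$ codes exists if and only if $N_n/n\to\infty$. Moreover, there is $a>0$ such that, for all large $n$, every $(n,N,2)$ code has average error at least $\frac14\min\{1,\lfloor an\rfloor/N\}$.
\end{thm}

\begin{proof}
If $N_n/n\to\infty$, apply Theorem \ref{Law} for maximal error with $\min\{N_n,n^2\}$ keys. Since $\eta>0$, this gives at least two messages for large $n$. It remains to prove the error bound, which implies necessity.

Put $\epsilon=D/(2d_{\max})$, fix $T$ satisfying (\ref{A}), and let $\nu=\nu_{n,T}$ and $a=\epsilon^2/(4T)$. Let $\mathbb K$ consist of the $\min\{N,\lfloor an\rfloor\}$ most probable keys. The map
\[
y\mapsto\bigl(\one\{f(1|k,y)>1/2\}\bigr)_{k\in\mathbb K}
\]
is constant on some set $\mathbb C$ with $\nu(\mathbb C)\ge2^{-an}$.

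Let $F(x)=d_H(x,\mathbb C)$. This is a function of $\lceil n/T\rceil\le2n/T$ blocks, which are independent under $\nu$. Multiplying the two bounds in McDiarmid's inequality gives
\[
\nu(F=0)\,\nu(F>\epsilon n)\le e^{-\epsilon^2n/(2T)}=e^{-2an}.
\]
(If $E_\nu F>\epsilon n$, the lower-tail bound alone gives this.) Hence $\nu(F>\epsilon n)\le e^{-an}$. Together with (\ref{A}), this yields $\mu_n(F>2\epsilon n)\le\omega_n$ for all $n$ beyond a bound independent of the code.

So the map sending each input to a Hamming-nearest point of $\mathbb C$ is a black box. For every $k\in\mathbb K$, there is a message which is decoded with probability at most $1/2$ at every point of $\mathbb C$. The average error is therefore at least $\Pr(K\in\mathbb K)/4$, and $\Pr(K\in\mathbb K)\ge|\mathbb K|/N$.
\end{proof}

\section{Application to Markov chains and i.i.d.\ sources}\label{Appl}

Let $\log(1/\omega_n)=o(n)$. A stationary, irreducible, aperiodic finite Markov chain is $\psi$-mixing. So is a stationary order $m$ chain whose chain of $m$-blocks is irreducible and aperiodic \cite[Lemmas 3 and 5]{PartII}. Theorems \ref{Law} and \ref{Bit} thus hold for these sources.

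For an i.i.d.\ source, Lemma \ref{Eta}(ii) with blocks of length one shows that $\eta_T\le\eta_1$ for all $T$. Hence $\eta=\eta_1(D)$, a single-letter quantity. For a general source, $\eta\ge\eta_1(D)$. Memory therefore never lowers the exponent below that of the i.i.d.\ source with the same marginal.

For fair bits with Hamming distortion and $0<D<1/2$,
\[
\eta=(1-2D)^2,\qquad\frac{\eta}{1-\eta}=\frac{(1-2D)^2}{4D(1-D)} .
\]
Indeed, the binary symmetric channel with crossover probability $D$ satisfies $I(U;Y_1)\le(1-2D)^2I(U;X_1)$ for all $U$ \cite{AG}. For the reverse inequality, let $U$ be $X_1$ flipped with probability $(1-\theta)/2$. By symmetry and convexity, the same channel attains $J(U,D)$. The ratio in (\ref{eta}) is then
\[
\frac{\log2-h\bigl((1-\theta(1-2D))/2\bigr)}{\log2-h\bigl((1-\theta)/2\bigr)},
\]
which tends to $(1-2D)^2$ as $\theta\to0$.

For example, take $D=1/4$. With $n$ keys, no bit can be sent reliably. With $n^2$ keys, the number of messages is $n^{1/4+o(1)}$ for maximal error and $n^{1/3+o(1)}$ for average error.

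\section{Sources with a zero-entropy factor}\label{Zero}

A source is \emph{weakly mixing} if two independent copies of it are jointly ergodic.

\begin{thm}\label{Z}
Let $d(x,y)>0$ for $x\ne y$. Let $X$ be weakly mixing, and suppose that some non-constant binary stationary coding $Z$ of $X$ has entropy rate zero. There are $D_0>0$ and $N_n=o(n)$ such that, for all $D\le D_0$ and all $\omega_n\to0$, some sequence of behavioral $(n,N_n,2)$ codes is reliable for maximal error.
\end{thm}

\begin{proof}
Let $6\alpha=\min_z\Pr(Z_0=z)$. Choose a sliding-block code $\phi$ of radius $R$ with $\Pr(\phi(X)_0\ne Z_0)<\alpha$. On words of length $n$, let it output $0$ at the $2R$ edge positions. Put $D_0=\alpha\min_{x\ne y}d(x,y)/(2R+1)$. Then $d_H(\phi(x),\phi(y))\le\alpha n$ for $y\in\mathbb B(x)$.

Since $Z$ has entropy rate zero, there are sets $\mathbb T_n$ with $\log|\mathbb T_n|=o(n)$ and $\Pr(Z^n\in\mathbb T_n)\to1$. Let $z(y)$ be a point of $\mathbb T_n$ nearest to $\phi(y)$. By the ergodic theorem, the set of $x$ with $d_H(\phi(x),\mathbb T_n)\le\alpha n$ has probability tending to $1$. For such $x$ and all $y\in\mathbb B(x)$,
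\begin{equation}\label{near}
d_H(z(y),\phi(x))\le3\alpha n .
\end{equation}

Fix $\epsilon\in(0,1)$. Let $S_1,\dots,S_L$ be independent uniform positions, and put $U_j=\phi(X^n)_{S_j}$ and $V=(S_j,U_j)_j$. Let $\mathbb L(y)$ consist of those $v$ with $u_j\ne z(y)_{s_j}$ for at most $4\alpha L$ indices. At most $G=|\mathbb T_n|$ sets occur. We check the hypotheses of Lemma \ref{One} with $M=4$, a large constant $L=L(\epsilon)$, and all large $n$.

Since $r(V,X^n)=1/P(U^L|S^L)$, condition (a) holds with $B=2^L/\epsilon$. Condition (b) follows from (\ref{near}) and Chebyshev's inequality.

For (c), let $p$ be the law of $\phi(X)_0$, and define $\Pi$ as in Lemma \ref{Samp}. Under $\Pi$, the indices disagree with $z(y)$ independently, each with probability at least $5\alpha$. So $\Pi(\mathbb L(y))\le\epsilon/8$ for large $L$. Now fix $L$ and $u^L$. The mean of $\Pr(U^L=u^L|S^L)$ is the expected product of the frequencies of the letters $u_j$ in $\phi(X^n)$. It tends to $\prod_jp(u_j)$. The second moment is the expected product of the frequencies of the pairs $(u_j,u_j)$ in two independent copies of $\phi(X^n)$. By weak mixing, it tends to $\prod_jp(u_j)^2$. Hence $\|P_V-\Pi\|_1\to0$, and (c) follows.

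Choose $N_n=o(n)$ with $N_n/\log(e|\mathbb T_n|)\to\infty$. For every $\epsilon$ and all large $n$, Lemma \ref{One} gives a code with maximal error at most $\omega_n+28\sqrt\epsilon$. Take a diagonal sequence.
\end{proof}

For an example, let $X_i=(\xi_i,Z_i)$, where $\xi$ consists of fair bits and $Z$ is an independent, non-constant, weakly mixing binary process of entropy rate zero. This source is ergodic and has positive entropy, yet at small Hamming distortion it violates the threshold of Theorem \ref{Bit}.

\section{Discussion}\label{Disc}

The closest earlier results concern arbitrarily varying channels. Ahlswede \cite{Ahl} reduced a random code to polynomially many deterministic codes, and the estimate of $\Gamma_3$ in Lemma \ref{One} is a version of his argument. Langberg \cite{Lang} and Bhattacharya, Budkuley and Jaggi \cite{BBJ} studied the logarithmic key length needed to reach the random-coding capacity against an adversary. In those models, $O(\log n)$ key bits support a linear number of message bits. Under (A), they support only $O(\log n)$ message bits over a black box. The difference is that the guarantee of a black box says nothing about input sets of small source probability.

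Behavioral codes obey the same constraint as perfectly secure steganography \cite{WM}. Several other ingredients are borrowed. The estimate of $\Gamma_2$ is a resolvability argument \cite{HV}. Secret random positions are a standard defence against adversarial errors, see \cite{GS}. The concentration step in Theorem \ref{Bit} is the blowing-up property, studied for processes by Marton and Shields \cite{MS}. A ratio of the form $\eta/(1-\eta)$, with $\eta$ a strong data-processing constant of a fixed channel, also governs secret-key generation with little communication \cite{LCV}. The new step is the first attack in Lemma \ref{Conv}. It removes $\log n$ nats from the key before data processing is applied, and Lemmas \ref{One} and \ref{Samp} show that this is the right amount.

Some restriction on $\omega_n$ is necessary. For fair bits with Hamming distortion and $\omega_n=o(2^{-n})$, the guarantee applies to every input word, and a repetition code sends a bit with no key. The lower bound in Theorem \ref{Law} also needs some restriction on $N_n$, since reliable codes have $\log M_n\le(1+o(1))\,n\log|\mathbb X|$.

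\section{Future research directions}\label{Fut}

\begin{itemize}
\item Decide whether an ergodic source which is not a $B$-process can have the threshold of Theorem \ref{Bit} at all small distortions. Theorem \ref{Z} says nothing about sources without zero-entropy factors.
\item Compute $\eta$ for the symmetric binary Markov chain under Hamming distortion. We know only that it lies between $(1-2D)^2$ and $1-2D$.
\item Determine the least error probability for one bit when $N_n/n$ tends to a constant.
\end{itemize}

\appendix
\section{Proofs of Lemmas \ref{Eta} and \ref{MixL}}\label{App}

\begin{proof}[Proof of Lemma \ref{Eta}]
(i) Mutual information is convex in the channel, and the distortion constraint is linear. So $J(U,\cdot)$ is convex, and hence so is $\eta(\cdot)$. The latter takes values in $[0,1]$ by data processing, and is therefore continuous on $(0,\infty)$. A constant output shows that $\eta(D_{\max})=0$, and convexity gives $\eta\le1-D/D_{\max}$. For positivity, take $T=1$ and $U=X_1$. An output independent of $X_1$ has distortion at least $D_{\max}$, so the minimum $J(X_1,D)$ is positive.

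(ii) Let $\theta$ be uniform on $\{1,\dots,\ell\}$ and independent of everything else. Put $U=(V,S^{\theta-1},\theta)$. Then $S_\theta\sim\mu_T$, and independence of the blocks gives $\ell\,I(U;S_\theta)=I(V;S^\ell)$. Choose a channel attaining $J(U,\delta)$ for the pair $(U,S_\theta)$, and let $Y_j$ be its output on $S_j$. Then
\[
I(V;Y^\ell)\le\sum_jI(V,Y^{j-1};Y_j)\le\sum_jI(V,S^{j-1};Y_j)=\ell\,I(U;Y_\theta)\le\eta_T(\delta)\,I(V;S^\ell).
\]
The second inequality holds because $Y^{j-1}$ is generated from $S^{j-1}$ with independent randomness.
\end{proof}

\begin{proof}[Proof of Lemma \ref{MixL}]
(i) A stationary $\psi$-mixing source is ergodic \cite[Lemma 2]{PartII}. Let $\epsilon<1$ and $\lambda=\epsilon/4$. Choose $\tau$ with $\psi(\tau)\le\lambda$, and any $T>\tau/\lambda$. Divide time into blocks of length $T$. Given the earlier blocks, the last $T-\tau$ letters of a block have law $(1-\lambda)\mu_{T-\tau}+\lambda P'$, for some law $P'$ depending on the earlier blocks.

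Draw independent blocks of law $\mu_T$ to form $\tilde X$, and build $X$ block by block. Toss an independent coin for each block. With probability $1-\lambda$, copy the last $T-\tau$ letters from $\tilde X$, and otherwise draw them from $P'$. Then draw the first $\tau$ letters from their conditional law given the letters of $X$ generated so far. The resulting $X^n$ has law $\mu_n$. The distance $d_H(X^n,\tilde X)$ is at most $\tau\lceil n/T\rceil$ plus $T$ times the number of blocks not copied. By Hoeffding's inequality, it exceeds $\epsilon n$ with exponentially small probability, which is $o(\omega_n)$.

(ii) Let $X$ be a stationary coding of the i.i.d.\ sequence $\xi$. Then $X$ is ergodic. Choose a sliding-block code of some radius $R$ which differs from this coding at time $0$ with probability at most $\epsilon/8$, and let $T\ge8R/\epsilon$. For each $j$, let $\xi^{(j)}$ agree with $\xi$ on the $j$th block and be drawn afresh elsewhere, independently for different $j$. On the $j$th block, let $\tilde X$ be the original coding applied to $\xi^{(j)}$.

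The blocks of $\tilde X$ are independent with law $\mu_T$. The expected number of disagreements with $X$ in one block is at most $2R+\epsilon T/4\le\epsilon T/2$. These numbers form a stationary coding of an i.i.d.\ sequence indexed by $j$. By the ergodic theorem, the probability in (\ref{A}) tends to $0$.

It suffices to treat $\epsilon=1,\frac12,\frac13,\dots$, so only countably many null sequences arise. Choose $\omega_n^*\to0$, with $\omega_n^*\ge1/n$, such that each of them is $o(\omega_n^*)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{PartI} M. Agarwal, S. Mitter and A. Sahai, Layered black-box, behavioral interconnection perspective and applications to problems in communications, Part I: i.i.d.\ sources, \emph{Commun. Inf. Syst.} 17 (2017), no.~4, 193--217.

\bibitem{PartII} M. Agarwal, S. Mitter and A. Sahai, Layered black-box, behavioral interconnection perspective and applications to problems in communications, Part II: stationary sources satisfying $\psi$-mixing criterion, \emph{Commun. Inf. Syst.} 17 (2017), no.~4, 219ff.

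\bibitem{ASM} M. Agarwal, A. Sahai and S. Mitter, Coding into a source: a direct inverse rate-distortion theorem, 2006, arXiv:cs/0610142.

\bibitem{Ahl} R. Ahlswede, Elimination of correlation in random codes for arbitrarily varying channels, \emph{Z. Wahrsch. Verw. Gebiete} 44 (1978), 159--175.

\bibitem{AG} R. Ahlswede and P. G\'acs, Spreading of sets in product spaces and hypercontraction of the Markov operator, \emph{Ann. Probab.} 4 (1976), 925--939.

\bibitem{BBJ} S. Bhattacharya, A. J. Budkuley and S. Jaggi, Shared randomness in arbitrarily varying channels, \emph{Proc. IEEE ISIT}, 2019.

\bibitem{GS} V. Guruswami and A. Smith, Optimal rate code constructions for computationally simple channels, \emph{J. ACM} 63 (2016), no.~4.

\bibitem{HV} T. S. Han and S. Verd\'u, Approximation theory of output statistics, \emph{IEEE Trans. Inform. Theory} 39 (1993), 752--772.

\bibitem{Lang} M. Langberg, Private codes or succinct random codes that are (almost) perfect, \emph{Proc. IEEE FOCS}, 2004.

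\bibitem{LCV} J. Liu, P. Cuff and S. Verd\'u, Secret key generation with limited interaction, 2016, arXiv:1601.00899.

\bibitem{Marton} K. Marton, Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration, \emph{Ann. Probab.} 24 (1996), 857--866.

\bibitem{MS} K. Marton and P. C. Shields, The positive-divergence and blowing-up properties, \emph{Israel J. Math.} 86 (1994), 331--348.

\bibitem{McD} C. McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics}, Cambridge University Press, 1989, 148--188.

\bibitem{Shields} P. C. Shields, Almost block independence, \emph{Z. Wahrsch. Verw. Gebiete} 49 (1979), 119--123.

\bibitem{WM} Y. Wang and P. Moulin, Perfectly secure steganography: capacity, error exponents, and code constructions, \emph{IEEE Trans. Inform. Theory} 54 (2008), 2706--2722.

\end{thebibliography}

\end{document}
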